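# ATTRACTING CYCLES OF NEWTON TYPE ALGORITHMS FOR STRONGLY CONVEX QUARTIC POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The trapezoidal Newton scheme for minimization is obtained from an implicit relation by inserting a Newton predictor. It is shown that this substitution destroys global convergence already for strongly convex polynomials of degree four. On this class the implicit scheme converges linearly from every point. The explicit scheme with unit steps converges from every point in one variable, but it can have an attracting cycle in nine or more variables. Such cycles exist for every quadrature rule with positive weights and nodes in $[0,1]$, not all zero. In sufficiently many variables they also exist for the classical undamped Newton method.

AMS Mathematics Subject Classification: 90C25, 49M15, 65H10.

Key words and phrases: Newton's method, Trapezoidal rule, Convex quartic polynomial, Global convergence, Attracting cycle.

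## 1. Introduction

Newton's method can be accelerated by replacing the Hessian with an average of Hessians along the Newton step. Weerakoon and Fernando [12] obtained a cubically convergent method for scalar equations in this way from the trapezoidal rule. Frontini and Sormani [8] and Cordero and Torregrosa [6] treated systems and other quadrature rules. Chakraborty and Panda [4] developed the trapezoidal scheme for multivariate minimization. They first derive an implicit relation, then replace the unknown point in the Hessian by the Newton iterate, and prove local cubic convergence. We ask what this replacement costs far from the minimizer.

The trapezoidal relation is exact for cubic objectives, and a convex cubic on $\mathbb R^s$ is quadratic. So the first case to examine is that of convex quartics. Nesterov [10] showed that damped and regularized second order methods converge on this class at a global linear rate. For unit steps, the classical global Newton theorem [11] needs an order-convex gradient and a nonnegative inverse Hessian, which convexity of the objective does not supply.

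Several negative results are known for other classes. Campbell and Collins [3] construct univariate polynomials whose Newton maps have prescribed attracting cycles. A convex function on which Newton's method fails is discussed in [1], and Bolte and Pauwels [2] give many counterexamples in smooth convex optimization. A classical example, usually attributed to Barna, is $f'(x)=3x^5-10x^3+23x$. Here $f$ is strongly convex of degree six, and $\{1,-1\}$ is an attracting Newton cycle. No example of this kind exists in degree four, since there neither Newton's method nor the trapezoidal scheme has a cycle of period two or a cycle in one variable. To our knowledge, global convergence on multivariate strongly convex quartics has not been decided for either method.

We prove the following for strongly convex quartics.

- The implicit relation of [4] has a unique solution, and each step multiplies $f-\min f$ by at most $3/7$ (Theorem 3.6).
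- The explicit scheme of [4] has an attracting cycle for an open set of such quartics in every dimension $s\ge9$. The same holds for every rule with positive weights and nodes in $[0,1]$, not all zero (Theorem 3.8).
- The classical Newton method has the same defect in every sufficiently large dimension (Theorem 3.9).

Section 2 describes the schemes and Section 3 contains the proofs. Section 4 illustrates the constructions, Section 5 concludes, and the Appendix lists the constants for some familiar rules.

## 2. The implicit and explicit schemes

Consider the problem

$$(P)\qquad \min_{x\in\mathbb R^s}f(x),$$

where $f$ is a *strongly convex quartic*, that is, a polynomial of degree at most four with $\nabla^2f\succeq\sigma I_s$ for some $\sigma>0$. Its minimizer is denoted by $x^*$. Applying the trapezoidal rule to $\nabla f(y)-\nabla f(x)=\int_0^1\nabla^2f(x+t(y-x))(y-x)\,dt$ leads to the implicit scheme

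$$\nabla f(x^n)+\tfrac12\left[\nabla^2f(x^n)+\nabla^2f(x^{n+1})\right](x^{n+1}-x^n)=0.\tag{1}$$

A *rule* is a finite family of nodes $c_l\in[0,1]$ and weights $\omega_l>0$ with $\sum\omega_l=1$. It defines the explicit scheme $x^{n+1}=\Phi_f(x^n)$, where

$$\begin{gathered}p_f(x)=-[\nabla^2f(x)]^{-1}\nabla f(x),\qquad M_f(x)=\sum_l\omega_l\nabla^2f(x+c_lp_f(x)),\\ \Phi_f(x)=x-M_f(x)^{-1}\nabla f(x).\end{gathered}\tag{2}$$

The single node $0$ gives Newton's method. The nodes $0,1$ with equal weights give the scheme of [4]. Denote

$$m=\sum_l\omega_lc_l^2,\qquad k=3\sum_l\omega_l(1-c_l/3)^2,\qquad q=1-1/k.\tag{3}$$

For $f(x)=x^4/4$ and $x\neq0$ we have $M_f(x)=kx^2$ and $\Phi_f(x)=qx$. Newton's method has $m=0$ and $q=2/3$. If $m>0$, then $4/3\le k<3$ and $1/4\le q<2/3$.

## 3. Global analysis of the schemes

Subsections 3.1 and 3.2 collect the tools. The convergence results are derived in Subsection 3.3 and the cycles in Subsections 3.4 and 3.5.

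### 3.1. Prerequisite

An *attracting cycle* is a periodic orbit of least period $N\ge2$ on which $D\Phi_f^N$ has spectral radius less than one. It attracts an open set of initial points, and from these the iteration does not converge. We use the following facts.

**(P1)** (Coppel [5]) If a continuous self-map of a compact interval has no orbit of least period two, then every orbit converges to a fixed point.

**(P2)** (Earle and Hamilton [7]) If a holomorphic map sends a bounded domain of $\mathbb C^n$ into a compact subset of that domain, then it has a unique fixed point, to which all orbits converge. The convergence is locally uniform by Vitali's theorem, so the derivative at the fixed point has spectral radius less than one.

**(P3)** Suppose a convex quartic $f$ on $\mathbb R^s$ has an attracting cycle along which $\nabla^2f$ and $M_f$ are invertible. Then in every dimension at least $s$ there is a nonempty open set of quartics, all strongly convex, which have attracting cycles.

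To see (P3), note that adding squares of new variables preserves the cycle. By the implicit function theorem, the cycle also survives small changes of the coefficients. Adding a small positive multiple of $\|x\|^2+\|x\|^4$ moves $f$ into the interior of the set of strongly convex quartics.

### 3.2. New Definition and Lemmas

Let $f_4$ be the homogeneous part of degree four of a convex quartic $f$. It is convex and nonnegative, since it is even and is the limit of $f(tx)/t^4$ as $t\to\infty$. Uniform convexity inequalities such as (5) also underlie [10].

**Lemma 3.1.** *For a convex quartic $f$ and $d=y-x$,*

$$\nabla f(x)+\tfrac12[\nabla^2f(x)+\nabla^2f(y)]d=\nabla f(y)+\tfrac12\nabla f_4(d),\tag{4}$$

$$f(y)\ge f(x)+\nabla f(x)\cdot d+\tfrac13f_4(d).\tag{5}$$

*Proof.* The vector $\nabla^2f(x+td)d$ is quadratic in $t$, with leading coefficient $3\nabla f_4(d)$. The trapezoidal rule exceeds $\int_0^1t^2dt$ by $1/6$. This gives (4).

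The quadratic $d^T\nabla^2f(x+td)d$ is nonnegative, so it is at least $12f_4(d)(t-t_0)^2$ for some $t_0$. Since $\int_0^1(1-t)(t-t_0)^2dt\ge1/36$, Taylor's formula gives (5). □

We next consider iterations in which a positive semidefinite matrix, called a *brake*, is added to the averaged Hessian at selected steps.

**Definition 3.2.** Let $\psi$ be a strongly convex quartic on $\mathbb R^r$. Let $w^j$, $j\in\mathbb Z_N$, $N\geq 2$, be distinct points. Let $P_j\succeq0$ be matrices with $P_j=0$ outside a set $I\subset\mathbb Z_N$, and put

$$G_j(w)=w-[M_\psi(w)+P_j]^{-1}\nabla\psi(w).$$

These data form a *braked cycle* if the following hold.

**(B1)** $G_j(w^j)=w^{j+1}$ for all $j$, and $D(G_{N-1}\circ\dots\circ G_0)(w^0)$ has spectral radius less than one.

**(B2)** For $i\in I$ and $j\ne i$, the vector $P_i(w-w^i)$ is nonzero at $w=w^j$ and at every point $w=w^j+c_lp_\psi(w^j)$.

**(B3)** For each $i\in I$ there are two indices $j\ne i$ with $P_ip_\psi(w^j)=P_i(w^{j+1}-w^j)=0$.

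The next lemma shows that one extra variable can produce each brake. At one step of the cycle the predictor sends this variable far away, which enlarges the Hessian seen by the corrector. Condition (B3) resets the variable before it is needed again.

**Lemma 3.3.** *Let $m>0$. If a braked cycle exists on $\mathbb R^r$, then (2) has an attracting cycle for some strongly convex quartic on $\mathbb R^{r+|I|}$.*

*Proof.* **Step 1. The function.** Take parameters $h,\nu,\mu_i>0$ and centres $\xi_i$ near $w^i$. Put $Q_i(w)=\frac1m(w-\xi_i)^TP_i(w-\xi_i)$ and

$$f(w,t)=\psi(w)+\sum_{i\in I}\left[\frac h4\left(Q_i(w)+ht_i^2\right)^2+\frac{h^3\mu_i}2t_i^2-h^2\nu t_i\right].\tag{6}$$

The square of a nonnegative convex function is convex, so $f$ is a strongly convex quartic. Its derivatives are

$$\begin{aligned}
\nabla_wf&=\nabla\psi+\tfrac h2\textstyle\sum_i(Q_i+ht_i^2)\nabla Q_i,\\
\nabla_w^2f&=\nabla^2\psi+\tfrac h2\textstyle\sum_i(\nabla Q_i\nabla Q_i^T+Q_i\nabla^2Q_i)+\tfrac1m\sum_i(ht_i)^2P_i,\\
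f_{t_i}&=h^2(t_iQ_i-\nu+ht_i^3+h\mu_it_i),\\
f_{t_it_i}&=h^2(Q_i+3ht_i^2+h\mu_i),\qquad \nabla_wf_{t_i}=h^2t_i\nabla Q_i .
\end{aligned}$$

**Step 2. The limit $h\to0$.** Consider step $j$, from $(w,t)$ with $w$ near $w^j$ to $(w^+,t^+)$. Write the predictor step as $(p,(\tau_i))$, and divide its equation for each $t_i$ by $h^2$. If $j\in I$, use the unknown $\zeta=h\tau_j$ in place of $\tau_j$, and regard the term $\eta=Q_j(w)/h$ in its coefficient as an independent variable.

The resulting linear system has coefficients polynomial in $h$. At $h=0$ it is block triangular, with solution $p=p_\psi(w)$ and

$$\tau_i=\frac{\nu-t_i(Q_i+\nabla Q_i\cdot p)}{Q_i}\quad(i\ne j),\qquad
\zeta=\frac{\nu-t_j(Q_j+\nabla Q_j\cdot p)}{\eta+3t_j^2+\mu_j}.\tag{7}$$

In the corrector, divide the equation for $t_i$ by $h^2$ if $i\ne j$ and by $h$ if $i=j$. At the $l$-th node, $h$ times the $t_j$-coordinate equals $ht_j+c_l\zeta$. Hence this system also extends smoothly to $h=0$, where it is block triangular. With $y_l=w+c_lp$, it gives there

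$$w^+=w-[M_\psi(w)+\zeta^2P_j]^{-1}\nabla\psi(w),\tag{8}$$

$$t_j^+=t_j-\frac1{3m\zeta}\sum_l\omega_lc_l\nabla Q_j(y_l)\cdot(w^+-w),\tag{9}$$

and, for $i\ne j$,

$$\Big(\sum_l\omega_lQ_i(y_l)\Big)(t_i^+-t_i)+\sum_l\omega_l(t_i+c_l\tau_i)\nabla Q_i(y_l)\cdot(w^+-w)=\nu-t_iQ_i(w).$$

For $j\notin I$, the terms involving $\zeta$ and $t_j$ are absent. By (B2) and (7), the last equation has the form

$$t_i^+=\pi t_i+\nu\beta,\tag{10}$$

where $\pi,\beta$ are smooth functions of $(w,w^+,\xi_i)$, independent of $\nu$. At the steps in (B3) it reads $t_i^+=\nu/Q_i(w)$, so $\pi=0$ there.

Both systems are nonsingular at $h=\eta=0$ as long as $\zeta\ne0$. Near such points, therefore,

$$\Phi_f(w,t)=F_j\big(w,t;\xi,h,Q_j(w)/h\big)\qquad(h>0),\tag{11}$$

where $F_j(w,t;\xi,h,\eta)$ is smooth also at $h=0$.

**Step 3. A periodic solution at $h=0$.** Take $\xi_i=w^i$ and $\eta=0$, and suppose for the moment that $\zeta=1$ at every step in $I$. Then (8) follows the points $w^j$. Since $\pi$ vanishes at some step, (9) and (10) determine a unique periodic sequence $t_i$, affine in $\nu$. Its value at the start of step $i$ is $\alpha_i\nu$, with $\alpha_i$ independent of $\nu$.

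Choose $\mu_i=\nu-3\alpha_i^2\nu^2$, which is positive for small $\nu$. Since $Q_i$ and $\nabla Q_i$ vanish at $w^i$, formula (7) does give $\zeta=1$.

**Step 4. Linearization.** Along this solution, (7) gives

$$\delta\zeta=-6\alpha_j\,\delta t_j-\frac{2\alpha_j}m\,p^TP_j(\delta w-\delta\xi_j)-\frac{\delta\eta}\nu .$$

Put $v_j=-\alpha_j\nu\,p_\psi(w^j)$. We need two linearizations of (8)–(10).

- (I) The periodic problem in which each centre moves with its cycle point, so that $\delta\xi_i=\delta w^i$ and $\delta\eta=0$.
- (II) The initial value problem with $\delta\xi=0$ and $\delta\eta=\frac2mv_j^TP_j\delta w$.

In both cases $\delta\zeta=-6\alpha_j\delta t_j$. So the coefficients of both linear systems extend continuously to $\nu=0$.

At $\nu=0$, equation (10) gives $t_i^+=\pi t_i$ and $\delta t_i^+=\pi\delta t_i+t_i\delta\pi$. Follow the cycle from step $i$. After the first step in (B3) we have $t_i=0$. After the second we also have $\delta t_i=0$. Both equalities persist until step $i$ recurs.

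Thus, after one period, $\delta\zeta=0$ at every step in $I$, and $\delta w^+=DG_j(w^j)\delta w$ at every step. Each $\delta t_i$ is reset to zero once per period and is driven in between only by $\delta w$ and $\delta\xi$. By (B1), problem (I) has only the zero solution, and all solutions of (II) tend to zero. Both properties persist under small changes of the coefficients. Fix a small $\nu>0$ for which they hold.

**Step 5. Return to $h>0$.** Consider the cyclic equations for unknown points $(\tilde w^j,\tilde t^j)$,

$$(\tilde w^{j+1},\tilde t^{j+1})=F_j\Big(\tilde w^j,\tilde t^j;\ (\tilde w^i-hv_i)_{i\in I},\ h,\ \tfrac hmv_j^TP_jv_j\Big).$$

Step 3 solves them at $h=0$, and their linearization there is (I). The implicit function theorem gives a nearby solution for small $h>0$.

Fix the centres in (6) as $\xi_i=\tilde w^i-hv_i$. At $\tilde w^j$, the function $Q_j/h$ has value $\frac hmv_j^TP_jv_j$ and gradient $\frac2mP_jv_j$. By (11), the solution is a cycle of $\Phi_f$, and the derivatives of $\Phi_f$ along it tend to the matrices of (II) as $h\to0$. So the cycle is attracting for small $h$. □

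The last two lemmas are used to build brakes in a plane.

**Lemma 3.4.** *Let $M\succeq0$ be a $2\times2$ matrix, and let $g,d\in\mathbb R^2$ satisfy $g\cdot d+d^TMd<0$. Put $\gamma=-g-Md$, and let $n$ be a unit vector orthogonal to $d$. For $\kappa>0$ the matrix*

$$P=\frac{\gamma\gamma^T}{\gamma\cdot d}+\kappa\,nn^T$$

*is positive definite and satisfies $(M+P)d=-g$.*

*Proof.* Since $\gamma\cdot d>0$, the vectors $\gamma$ and $n$ are independent. Also $Pd=\gamma$. □

**Lemma 3.5.** *In Lemma 3.4, $(M+P)^{-1}\to-dd^T/(g\cdot d)$ as $\kappa\to\infty$.*

*Proof.* In the basis $d/\|d\|,\,n$, only the second diagonal entry of $M+P$ depends on $\kappa$, and it tends to infinity. The first equals $-g\cdot d/\|d\|^2>0$. □

### 3.3. Two cases of global convergence

Let $x=x^n$, $y=x^{n+1}$ and $d=y-x$. By (4), relation (1) says that

$$\nabla f(y)=-\tfrac12\nabla f_4(d).$$

So it has exactly one solution, the minimizer of $f(y)+\frac12f_4(y-x)$. This identifies (1) as a quartic regularization step of the kind studied in [10].

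By (5) and Euler's identity,

$$f(x)-f(y)\ge2f_4(d)+\tfrac13f_4(d)=\tfrac73f_4(d).$$

Let $e=x^*-y$ and $\lambda=(3/2)^{1/3}$. The tangent inequality for $f_4$ at $\lambda d$ reads $f_4(e)\ge\frac32\nabla f_4(d)\cdot e-3\lambda^4f_4(d)$. Using (5) again,

$$f(y)-f(x^*)\le\tfrac12\nabla f_4(d)\cdot e-\tfrac13f_4(e)\le\lambda^4f_4(d)\le\tfrac74f_4(d)\le\tfrac34\big(f(x)-f(y)\big).$$

Rearranging gives the following result.

**Theorem 3.6.** *For a strongly convex quartic in any dimension and any initial point, the implicit scheme (1) is well defined and*

$$f(x^{n+1})-f(x^*)\le\tfrac37\big(f(x^n)-f(x^*)\big).$$

Now let $\Phi_f$ be Newton's method or the explicit trapezoidal scheme. In both cases $M_f\succ\frac12\nabla^2f$. Suppose $\Phi_f(x)=y$ and $\Phi_f(y)=x$, with $d=y-x\ne0$. Then

$$(\nabla f(y)-\nabla f(x))\cdot d=d^T[M_f(x)+M_f(y)]d>\tfrac12d^T[\nabla^2f(x)+\nabla^2f(y)]d.$$

This contradicts (4), because $\nabla f_4(d)\cdot d\ge0$.

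If $s=1$, then either $f$ is quadratic and one step is exact, or $\Phi_f(x)/x\to q$ as $|x|\to\infty$. In the second case every sufficiently large interval $[-R,R]$ is invariant. The only fixed point is $x^*$, so (P1) gives the next result.

**Theorem 3.7.** *For a strongly convex quartic, neither Newton's method nor the explicit trapezoidal scheme has a cycle of period two. If $s=1$, both converge to $x^*$ from every initial point.*

### 3.4. Cycles of the quadrature schemes

Let $m>0$. We construct a braked cycle with six brakes for

$$\psi(w)=\sum_{i=1}^3\left(\tfrac14w_i^4+\tfrac\sigma2w_i^2\right),$$

with $\sigma>0$ small. Here $M_\psi(w)=\operatorname{diag}(M_\sigma(w_i))$ for a scalar function $M_\sigma$, and an unbraked step applies a scalar map $\varphi_\sigma$ to each coordinate. We have

$$M_\sigma(0)=\sigma,\qquad\varphi_\sigma(0)=\varphi_\sigma'(0)=0.$$

Away from $x=0$, both functions extend smoothly to $\sigma=0$, with $M_0(x)=kx^2$ and $\varphi_0(x)=qx$.

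**A path from one axis to the next.** First take $\sigma=0$, put $M_0(0)=0$, and work in two coordinates. For an integer $L\ge2$ set

$$a=1-\frac9{10k},\qquad b=\frac{2q^{-L}}{1+q},\qquad\text{so that}\quad b-\frac b{2k}=q^{-L}.$$

Consider two braked steps followed by $L$ unbraked steps,

$$(1,0)\to(a,b)\to(0,q^{-L})\to(0,q^{1-L})\to\dots\to(0,1).\tag{12}$$

For the first two steps, with $g=(w_i^3)$ and $M=\operatorname{diag}(kw_i^2)$, the quantity $g\cdot d+d^TMd$ equals

$$-\frac{1-a}{10}\qquad\text{and}\qquad(k-1)a^4-\frac{b^4}{4k}$$

respectively. Both are negative for large $L$. So Lemma 3.4 supplies the two brakes, with a common parameter $\kappa$.

Let $\Lambda$ be the derivative of the final second coordinate in (12) with respect to the initial first coordinate, the brakes being held fixed. Differentiating a braked step gives

$$(M+P)\delta d=-E\,\delta w,\qquad E=\operatorname{diag}(3w_i^2+2kw_id_i).$$

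By Lemma 3.5, as $\kappa\to\infty$,

$$\delta w^+\to\delta w+\chi d,\qquad\chi=\frac{d^TE\,\delta w}{g\cdot d}.$$

In the first step $\delta w=(1,0)$ and $\chi=3-2k(1-a)=6/5$. The resulting variation is $\big(1-\frac65(1-a),\frac65b\big)$.

In the second step $d=(-a,-b/(2k))$ and $E_{22}=2b^2$, so $\chi=12/5+O(b^{-4})$. The second component of the variation becomes $\frac65qb+O(b^{-3})$. The unbraked steps multiply it by $q^L$. Therefore

$$\lim_{L\to\infty}\lim_{\kappa\to\infty}\Lambda=\frac{12q}{5(1+q)}\in\left(0,\frac{24}{25}\right).\tag{13}$$

Fix $L$, and then $\kappa$, so large that $|\Lambda|<1$.

For small $\sigma>0$, replace $q^{-L}$ in (12) by the nearby solution $y$ of $\varphi_\sigma^L(y)=1$. Recompute the two brakes by Lemma 3.4. The path, the brakes and $\Lambda$ are continuous at $\sigma=0$, because the computation of $\Lambda$ never differentiates $M_\sigma$ at a zero coordinate. So $|\Lambda|<1$ still holds.

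**Closing the cycle.** Run this path in the coordinate planes $(1,2)$, $(2,3)$ and $(3,1)$ in turn, extending each brake by a zero row and column. This gives a closed path of length $3(L+2)$ through the unit vectors $e_1,e_2,e_3$. We check Definition 3.2.

(B1) Since $\varphi_\sigma'(0)=0$, the derivative of the passage from $e_i$ to $e_{i+1}$ has range in $\mathbb Re_{i+1}$. It sends $e_i$ to $\Lambda e_{i+1}$. The eigenvalues over a full period are $\Lambda^3,0,0$.

(B2) For the two brakes in the plane $(1,2)$, the excluded sets are $\{(w_1,w_2)=(1,0)\}$ and $\{(w_1,w_2)=(a,b)\}$. A zero coordinate of a cycle point remains zero at its nodes. The only cycle point with $w_1w_2\ne0$ is $(a,b,0)$, which settles the second set. As $\sigma\to0$, each nonzero coordinate of a node is at least $2/3-o(1)$ times that of its cycle point. Apart from $e_1$, every cycle point with $w_2=0\ne w_1$ has $w_1\ge1/q-o(1)$. Since $q<2/3$, such a point and its nodes have $w_1>1$, which settles the first set. The other planes are symmetric.

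(B3) A brake in the plane $(1,2)$ annihilates $e_3$. Hence each of the $L\ge2$ unbraked steps on the third axis satisfies (B3). The other planes are again symmetric.

Lemma 3.3 now gives an attracting cycle in $3+6$ variables. With (P3), we have proved the following.

**Theorem 3.8.** *Take any rule with positive weights and nodes in $[0,1]$, not all zero, for instance the trapezoidal rule. For every $s\ge9$ there is a nonempty open set of quartics on $\mathbb R^s$, all strongly convex, for which scheme (2) has an attracting cycle.*

### 3.5. Cycles of the classical Newton method

Newton's method has no corrector, so a different construction is needed. We use a cyclic symmetry to reduce the cycle to a fixed point, a familiar device in counterexamples for other methods [9].

Let $N$ be large and $\varepsilon=e^{-\sqrt N}$. Constants in $O(\cdot)$ are absolute, while $\widetilde O(\cdot)$ may also hide a fixed power of $N$. Put

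$$\theta(x)=\frac{2x^3}{3x^2+\varepsilon},\qquad\bar u_0=1,\quad\bar u_{j+1}=\theta(\bar u_j)\quad(0\le j\le N-2),\qquad S=\sum_{j=0}^{N-1}\bar u_j.$$

Then $0<\bar u_j\le(2/3)^j$, and $0\le\theta'\le3/4$ on $\mathbb R$. Read indices modulo $N$. On the hyperplane $\sum u_j=S$, consider the convex quartic

$$f(u)=\frac14\sum_j\left(u_j^2+\varepsilon r_j^2\right)^2,\qquad r_j=1-u_{j+1}-9\varepsilon u_{j-1}.\tag{14}$$

Let $\mathcal B$ be the set of complex points with $\sum u_j=S$ and $|u_j-\bar u_j|\le\rho_j$, where

$$\rho_j=\varepsilon\big(N+N^3(4/5)^j\big)\quad(0\le j\le N-3),\qquad\rho_{-2}=\varepsilon^{3/2},\qquad\rho_{-1}=3\varepsilon^{3/2}.$$

We shall show that the Newton iterate $u^+$ is defined for $u\in\mathcal B$ and satisfies

$$|u_j^+-\bar u_{j+1}|<\rho_{j+1}\qquad\text{for all }j.\tag{15}$$

**The Newton equations.** Denote

$$v_j=u_j^+-\tfrac23u_j,\qquad y_j=r_j(u^+)-\tfrac23r_j(u)=\tfrac13-v_{j+1}-9\varepsilon v_{j-1},$$

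$$A_j=3u_j^2+\varepsilon r_j^2,\qquad B_j=2\varepsilon u_jr_j,\qquad C_j=\varepsilon u_j^2+3\varepsilon^2r_j^2.$$

Each summand of (14) is homogeneous of degree four in $(u_j,r_j)$, with second derivatives $A_j,B_j,C_j$. So the components of $\nabla f(u)+\nabla^2f(u)(u^+-u)$ are

$$Y_j=A_jv_j+B_jy_j-Z_{j-1}-9\varepsilon Z_{j+1},\qquad Z_j=B_jv_j+C_jy_j.\tag{16}$$

The Newton equations on the hyperplane are $Y_j=Y_{-1}$ for $j\ne-1$, together with $\sum v_j=S/3$.

**A first estimate.** For $j\ne-1$ put $D_j=3u_j^2+\varepsilon$. On $\mathcal B$, the modulus $|D_j|$ is comparable to $\bar u_j^2+\varepsilon$. Since $\theta(x)\ge x/2$ for $x\ge\sqrt\varepsilon$, each of $u_{j-1},u_j,u_{j+1}$ and $r_j-1$ is $O(|D_j|^{1/2})$. Hence

$$A_j-D_j,\ B_j,\ B_{j\pm1}=O(\varepsilon|D_j|^{1/2}),\qquad C_{j\pm1}=O(\varepsilon|D_j|).\tag{17}$$

Also $r_{-1}=\widetilde O(\varepsilon)$ and $u_{-1},u_{-2}=O(\varepsilon^{3/2})$. It follows that $A_{-1},B_{-1},C_{-1}=\widetilde O(\varepsilon^3)$, and that all coefficients of $Y_{-1}$, as an affine function of $v$, are $O(\varepsilon^2)$.

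Eliminate $v_{-1}$ using the constraint, and divide the equation $Y_j-Y_{-1}=0$ by $D_j$. By these estimates, the resulting matrix is $I_{N-1}+\widetilde O(\sqrt\varepsilon)$ in the maximum row sum norm. In particular, the Hessian on the hyperplane is invertible on $\mathcal B$.

Insert the trial values $u_j^+=\theta(u_j)$, $j\ne-1$. For these values,

$$v_j=-\frac{2\varepsilon u_j}{3D_j}=O(\varepsilon|D_j|^{-1/2}),\qquad v_{-1}=1+\widetilde O(\varepsilon),$$

the second by the definition of $S$. Equation (16) becomes

$$Y_j=(A_j-D_j)v_j+2\varepsilon u_j\left(r_jy_j-\tfrac13\right)-Z_{j-1}-9\varepsilon Z_{j+1}\qquad(j\neq-1).$$

We have $B_iv_i=O(\varepsilon^2)$ for all $i$. For $j\ne-2$ we have $r_jy_j-\frac13=O(|D_j|^{1/2})$, and for $j=-2$ the second term is $O(\varepsilon^{5/2})$. With (17), this gives $Y_j-Y_{-1}=O(\varepsilon|D_j|)$. So the true Newton iterate satisfies

$$u_j^+=\theta(u_j)+O(\varepsilon)\quad(j\ne-1),\qquad v_{-1}=1+\widetilde O(\varepsilon).\tag{18}$$

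**The indices $0\le j\le N-4$.** We have $\theta''=O(\varepsilon^{-1/2})$ on the strip $|\operatorname{Im}x|\le\sqrt\varepsilon/4$. Hence $|\theta'|\le3/4+o(1)$ on all the discs $|x-\bar u_j|\le\rho_j$. Since $\rho_j\ge N\varepsilon$,

$$|u_j^+-\bar u_{j+1}|\le\left(\tfrac34+o(1)\right)\rho_j+O(\varepsilon)<\tfrac45\rho_j\le\rho_{j+1}.$$

**The index $j=-1$.** Let $\ell_j$ be the maximum of $|\theta'-\frac23|$ on the $j$-th disc. These numbers are uniformly bounded, and $\ell_j\to0$ as $N\to\infty$ for each fixed $j\geq0$. Using $\sum u_j^+=S$, $\sum(u_j-\bar u_j)=0$ and (18), we obtain

$$|u_{-1}^+-1|\le\sum_{j=0}^{N-2}\ell_j\rho_j+O(N\varepsilon)\le N^3\varepsilon\sum_{j=0}^{N-2}\ell_j(4/5)^j+O(N^2\varepsilon)=o(N^3\varepsilon).$$

This is less than $\rho_0$ for large $N$.

**The indices $j=-3,-2$.** For $-5\le j\le-2$, both $u_j$ and $v_j$ are $\widetilde O(\varepsilon)$, by the definition of $\mathcal B$ and (18). So are $v_0,v_1$ and $u_0-1$. Up to errors $\widetilde O(\varepsilon)$, therefore,

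$$r_{-4}=r_{-3}=r_{-2}=1,\qquad y_{-4}=y_{-3}=y_0=\tfrac13,\qquad y_{-2}=-\tfrac23.$$

Up to errors $\widetilde O(\varepsilon^3)$, it follows that

$$Z_{-4}=Z_{-3}=\varepsilon^2,\qquad Z_{-2}=-2\varepsilon^2,\qquad Z_{-1}=0,\qquad9\varepsilon Z_0=3\varepsilon^2.$$

Substitution in (16) gives, with the same error,

$$Y_{-3}=\varepsilon u_{-3}^+-\varepsilon^2,\qquad Y_{-2}=\varepsilon(u_{-2}^+-2u_{-2})-\varepsilon^2,\qquad Y_{-1}=-\varepsilon^2.$$

The coefficient $9$ in (14) was chosen to make the three terms $-\varepsilon^2$ agree. The Newton equations now yield

$$u_{-3}^+=\widetilde O(\varepsilon^2),\qquad u_{-2}^+=2u_{-2}+\widetilde O(\varepsilon^2).$$

Since $\bar u_{-2},\bar u_{-1}=O(\varepsilon^3)$, this completes the proof of (15).

**The cycle.** Define $T(u)_j=u^+_{j-1}$. This map is holomorphic near $\mathcal B$, and by (15) it sends $\mathcal B$ into its interior relative to the hyperplane. By (P2), it has a unique fixed point there, at which its derivative has spectral radius less than one. The fixed point is real, since $T$ commutes with conjugation.

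The Newton map commutes with the cyclic shift. Hence the shifts of the fixed point form an attracting Newton cycle. Its period is $N$, because exactly one coordinate is close to $1$. Taking affine coordinates on the hyperplane and applying (P3), we obtain the last result.

**Theorem 3.9.** *For every sufficiently large $s$ there is a nonempty open set of quartics on $\mathbb R^s$, all strongly convex, for which the undamped Newton method has an attracting cycle.*

## 4. Illustration

Both constructions use a direction of very small curvature. A coordinate can grow from almost zero to a large value in one step, since the Hessians used in that step do not detect the quartic growth.

For the trapezoidal scheme, the limiting path (12) is

$$(1,0)\to\left(\tfrac{38}{65},\ \tfrac{13}{10}\left(\tfrac{13}7\right)^L\right)\to\left(0,\left(\tfrac{13}7\right)^L\right)\to\dots\to(0,1).$$

The first step is in a descent direction, but it raises the objective. The second clears the old coordinate. The remaining steps contract by $7/13$ until the initial situation recurs on the next axis. Table 1 gives the corresponding constants for other rules.

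In the Newton cycle, the iterates are close to the cyclic shifts of $(1,\frac23,\frac49,\dots,0)$. At each step the large coordinates shrink by about $2/3$. The constraint $\sum u_j=S$ transfers the amount lost to the coordinate of least curvature, and the term $\varepsilon r_j^2$ makes this the neighbour of the largest coordinate.

## 5. Conclusion

On strongly convex quartics, the implicit trapezoidal scheme converges globally at a rate independent of the function and the dimension. Inserting the Newton predictor keeps global convergence in one variable but loses it in nine. No other rule with positive weights and nodes in $[0,1]$ restores it in all dimensions. Thus four is the least degree of a strongly convex polynomial on which any of the schemes (2), including Newton's method, can fail to converge. The failure occurs for open sets of polynomials and of initial points.

The least dimensions are not determined here. For the trapezoidal scheme the cases $2\le s\le8$ remain open, and the dimension in Theorem 3.9 has not been made explicit.

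## 6. Appendix

**TABLE 1.** Exact values of the constants in (3) and of the limit (13).

| Rule | Nodes | Weights | $m$ | $k$ | $q$ | Limit of $\Lambda$ |
|---|---|---|---|---|---|---|
| Trapezoidal | $0,1$ | $\frac12,\frac12$ | $\frac12$ | $\frac{13}6$ | $\frac7{13}$ | $\frac{21}{25}$ |
| Midpoint | $\frac12$ | $1$ | $\frac14$ | $\frac{25}{12}$ | $\frac{13}{25}$ | $\frac{78}{95}$ |
| Simpson | $0,\frac12,1$ | $\frac16,\frac23,\frac16$ | $\frac13$ | $\frac{19}9$ | $\frac{10}{19}$ | $\frac{24}{29}$ |
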